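\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tr}{^{\top}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of Efficiency for the Variational Method of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional moment restriction identifies a parameter through infinitely many moment equations. The main result of Bennett and Kallus is that the kernel \emph{variational method of moments} (VMM), which weights all of these equations at once, is consistent, asymptotically normal, and semiparametrically efficient. We give a short, self-contained proof for the same estimator and the whole stated range of regularization. The first-order condition of VMM is an instrumental-variable equation whose instrument is a ridge regression. We write down one identity for the error of that regression and evaluate it at two test functions. The argument needs no spectral decompositions, perturbation bounds for operator square roots, or entropy estimates. It also covers optimal instruments outside the kernel space, a case that the original theorem includes but its proof does not reach.
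\end{abstract}

\section{Introduction}

Many structural models in economics and causal inference specify a residual $\rho(X;\theta)\in\R^m$ and assert that exactly one $\theta_0\in\Theta$ satisfies
\begin{equation}\label{eq:cmr}
\E[\rho(X;\theta_0)\mid Z]=0\quad\text{almost surely}.
\end{equation}
Here $Z\in\Z$ is a function of the observation $X$. The task is to estimate $\theta_0$ from independent draws $X_1,\dots,X_n$ from the law $P$ of $X$.

\begin{example}
In instrumental variable regression, $X=(T,Y,Z)$ consists of a treatment, an outcome and an instrument, and $\rho(X;\theta)=Y-g(T;\theta)$ for a parametrized regression function $g$.
\end{example}

The classical estimators multiply $\rho$ by finitely many functions of $Z$ and apply the generalized method of moments \citep[GMM;][]{hansen}. To reach the efficiency bound of \citet{chamberlain}, one either lets the number of functions grow \citep{aichen,din} or estimates the optimal ones \citep{newey}. \citet{bk}, henceforth BK, use instead a whole reproducing kernel Hilbert space (RKHS) of functions, with a ridge penalty. Their central result is that this estimator is consistent, asymptotically normal and efficient (their Theorems 1--3). The proof runs through some twenty auxiliary lemmas. Its core is the convergence of the inverse and the inverse square root of a regularized covariance operator to unbounded limits.

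In this paper we prove all three theorems without taking those limits. We compare the instrument that VMM implicitly estimates with its population version at the same penalty. Testing the resulting error equation against the error itself shows that the instrument is consistent. Testing it against a representer of the sampling noise shows that fitting the instrument on the same data costs nothing to first order. Beyond elementary analysis, the proof uses only basic properties of Donsker classes and the textbook criterion for efficiency.

We keep the generality of BK. The residual may be vector-valued and nonsmooth, the prior estimate may be data-dependent and inconsistent, and the penalty may come arbitrarily close to its stated lower limit. Three conditions that BK use tacitly are made explicit: $\theta_0$ is well separated, the stationary point under study is consistent, and $\rho$ is a separable process. We show that the statements are false if any one of these is dropped.

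Section~\ref{sec:vmm} recalls the estimator, and Section~\ref{sec:main} states the theorems and explains the proof. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:related} discusses earlier work. The complete proof is in Appendices~\ref{app:defs}--\ref{app:proofs}. Assumptions and theorems are numbered as in the arXiv text of BK.

\paragraph{Notation.}
We write $\E_n$ for the sample average, $|\cdot|$ for Euclidean norms, and $\norm{\cdot}_r$ for $L_r(P)$ norms. Arguments are suppressed: $\rho_\theta=\rho(X;\theta)$, $\rho_0=\rho_{\theta_0}$, and $f=f(Z)$. When $\E$ or $\norm{\cdot}_r$ is applied to an estimated function of $X$, the sample is held fixed. The relation $\lesssim$ hides nonrandom constants that depend only on the model and the kernels. Probabilities are outer probabilities where necessary.

\section{The Variational Method of Moments}\label{sec:vmm}

Let $\F=\F_1\oplus\dots\oplus\F_m$, where $\F_i$ is the RKHS of a kernel $K_i$ on $\Z$, and let $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ be the inner product and norm of $\F$. Given a prior estimate $\tilde\theta_n\in\Theta$ and a penalty $\alpha_n>0$, put
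\[
Q_n(f,g)=\E_n[f\tr\rho_{\tilde\theta_n}\rho_{\tilde\theta_n}\tr g]+\alpha_n\inner fg .
\]
The kernel VMM estimator minimizes, over $\theta\in\Theta$,
\begin{equation}\label{eq:J}
J_n(\theta)=\sup_{f\in\F}\Big\{\E_n[f\tr\rho_\theta]-\tfrac14Q_n(f,f)\Big\}
=\sup_{f\ne0}\frac{\E_n[f\tr\rho_\theta]^2}{Q_n(f,f)} .
\end{equation}
The second form comes from optimizing over multiples of each $f$.

The form $Q_n$ is an equivalent inner product on $\F$, and $J_n(\theta)$ is the squared dual norm of $f\mapsto\E_n[f\tr\rho_\theta]$. Suppose that $\rho_\theta$ has Jacobian $D_\theta$, with columns $D^j_\theta$. Differentiating the squared norm gives
\begin{equation}\label{eq:foc}
J_n'(\theta)_j=2\,\E_n[\hat f_{j,\theta}\tr\rho_\theta],
\qquad\text{where}\qquad
Q_n(\hat f_{j,\theta},g)=\E_n[g\tr D_\theta^j]\quad\text{for all }g\in\F .
\end{equation}
Thus $J_n'=0$ is an instrumental-variable equation, with instruments $\hat f_{j,\theta}\in\F$ that solve the normal equations of a ridge regression. When $D_\theta$ is only a derivative in mean, \eqref{eq:foc} defines $J_n'$.\footnote{In the notation of BK this is $2\inner{(C_n+\alpha_nI)^{-1}\bar h_n(\theta)}{h_n'(\theta)}$, the quantity analyzed in their proof. The exponent $-1/2$ in their displayed definition of $J_n'$ is a misprint.}

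\section{Asymptotics of Kernel VMM}\label{sec:main}

\subsection{Consistency}

The first two assumptions concern the kernels and their domain.

\begin{assumption}[Kernels]\label{as:kernel}
Each $K_i$ is $C^\infty$, and each $\F_i$ is dense in the continuous functions on $\Z$ under the supremum norm.
\end{assumption}

\begin{assumption}[Domain]\label{as:domain}
$\Z\subset\R^{d_z}$ is bounded.
\end{assumption}

Smoothness means that $K_i$ is the restriction of a $C^\infty$ function on $\R^{2d_z}$, which need not be positive definite. This is the usual meaning for compact $\Z$, as $\Z$ is taken to be in the proofs of BK. Next, we restrict the residuals. For now $\Theta$ is any metric space.

\begin{assumption}[Residuals]\label{as:rho}
The class $\{\rho_\theta:\theta\in\Theta\}$ is uniformly bounded and coordinatewise Donsker, and $\theta\mapsto\rho_\theta$ is Lipschitz into $L_1$.
\end{assumption}

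Let $q_\theta=\E[\rho_\theta\mid Z]$. Call $\theta_0$ \emph{well separated} if $\norm{q_{\theta_k}}_2\to0$ implies $\theta_k\to\theta_0$.

\begin{theorem}[Consistency]\label{thm:cons}
Let Assumptions~\ref{as:kernel}--\ref{as:rho} hold, with $\alpha_n=O(1)$ and $n\alpha_n\to\infty$. If $J_n(\hat\theta_n)=\inf_\Theta J_n+o_p(1)$, then $\norm{q_{\hat\theta_n}}_2=o_p(1)$. Moreover, all such $\hat\theta_n$ are consistent if and only if $\theta_0$ is well separated, which is the case whenever $\Theta$ is compact.
\end{theorem}

BK do not list separation as a hypothesis, but their proof uses it and treats $\Theta$ as compact. Theorem~\ref{thm:cons} covers every case in which their conclusion is true. It also allows smaller penalties and asks nothing of $\tilde\theta_n$.

\subsection{Asymptotic Normality}

From now on $\Theta$ is a compact subset of $\R^b$. We first require the weights in $Q_n$ to have a nondegenerate limit.

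\begin{assumption}[Prior Estimate]\label{as:prior}
$\tilde\theta_n\to\tilde\theta$ in probability, and $\norm{\rho_{\tilde\theta_n}-\rho_{\tilde\theta}}_2=O_p(n^{-p})$ for some $0<p\le1/2$.
\end{assumption}

\begin{assumption}[Conditional Second Moments]\label{as:V}
The eigenvalues of $V=\E[\rho_{\tilde\theta}\rho_{\tilde\theta}\tr\mid Z]$ and $V_0=\E[\rho_0\rho_0\tr\mid Z]$ are almost surely bounded below by a positive constant.
\end{assumption}

The remaining assumptions describe $\rho$ on a ball $\Theta_0\subset\Theta$ centered at $\theta_0$.

\begin{assumption}[Differentiability in Mean]\label{as:diff}
For each $\theta\in\Theta_0$ there is $D_\theta=D(X;\theta)\in\R^{m\times b}$ such that $\norm{\rho_{\theta'}-\rho_\theta-D_\theta(\theta'-\theta)}_1=o(|\theta'-\theta|)$ as $\theta'\to\theta$.
\end{assumption}

\begin{assumption}[Derivatives]\label{as:D}
The class $\{D_\theta:\theta\in\Theta_0\}$ is uniformly bounded and coordinatewise Donsker, and $\theta\mapsto D_\theta$ is Lipschitz into $L_1$.
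\end{assumption}

\begin{assumption}[Rank]\label{as:rank}
With $D_0=D_{\theta_0}$, if $\E[D_0\mid Z]\beta=0$ almost surely then $\beta=0$.
\end{assumption}

Assumption~\ref{as:diff} constrains each $\rho_\theta$ only up to a null set, whereas the estimator evaluates $\rho$ at a random $\theta$. We therefore adopt the usual convention that $\rho$ is \emph{separable}: there is a countable $S\subset\Theta_0$ such that, for almost every $x$, the graph of $\rho(x;\cdot)$ over $S$ is dense in its graph over $\Theta_0$. This is automatic if $\rho(x;\cdot)$ is continuous, as it is under each sufficient condition that BK give for Assumption~\ref{as:diff}.

Define the limiting instrument $F$ and two $b\times b$ matrices by
\[
F=V^{-1}\E[D_0\mid Z],\qquad
\Omega=\E[F\tr VF]=\E[F\tr D_0],\qquad
\Delta=\E[F\tr V_0F].
\]
By Assumptions~\ref{as:V}, \ref{as:D} and \ref{as:rank}, $F$ is bounded and $\Omega$ is invertible.

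\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Let Assumptions~\ref{as:kernel}--\ref{as:rank} hold, with $\alpha_n\to0$ and $n^p\alpha_n\to\infty$. Let $\hat\theta_n$ be an approximate minimizer as in Theorem~\ref{thm:cons}, or any other consistent estimator, and suppose that $|J_n'(\hat\theta_n)|=o_p(n^{-1/2})$. Then
\begin{equation}\label{eq:linear}
\hat\theta_n-\theta_0=\E_n[\psi]+o_p(n^{-1/2}),\qquad\psi=-\Omega^{-1}F\tr\rho_0,
\end{equation}
and $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,\Omega^{-1}\Delta\Omega^{-1})$.
\end{theorem}

BK express $\Delta$ through covariance operators. Appendix~\ref{app:proofs} checks that the two formulas agree.

The difficulty is to replace the estimated instrument $\hat f$ in \eqref{eq:foc} by a nonrandom one. A direct equicontinuity argument is not available, since $\norm{\hat f}$ may diverge. Let $Q$ and $\bar f$ be the population versions of $Q_n$ and $\hat f$ at the same penalty, and let $w\in\F$ represent the noise, so that $Q(w,g)=\E_n[g\tr\rho_0]$ for all $g$. The troublesome term is then
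\[
\E_n[(\hat f-\bar f)\tr\rho_0]=Q(\hat f-\bar f,w).
\]
By the normal equations, its main part is $(Q-Q_n)(\hat f,w)$. In a suitable norm, $Q-Q_n$, $\hat f$ and $w$ have sizes $n^{-p}$, $\alpha_n^{-1/2}$ and $(n\alpha_n)^{-1/2}$. The product is $o(n^{-1/2})$ exactly when $n^p\alpha_n\to\infty$.

\subsection{Efficiency}

Let $\mathcal M$ be the model of all laws under which \eqref{eq:cmr} has a unique solution. An estimator is \emph{efficient} if it is regular at $P$ in $\mathcal M$ and has the least asymptotic covariance among regular estimators.

\begin{theorem}[Efficiency]\label{thm:eff}
In Theorem~\ref{thm:normal}, suppose that $\tilde\theta=\theta_0$. Then $\hat\theta_n$ is efficient, with asymptotic covariance $\Omega_0^{-1}$, where
\[
\Omega_0=\E\big[\E[D_0\mid Z]\tr V_0^{-1}\E[D_0\mid Z]\big].
\]
\end{theorem}

The matrix $\Omega_0^{-1}$ is the bound of \citet{chamberlain}. Since $\rho$ is differentiable only in mean, we derive the bound directly.

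\section{Examples}\label{sec:examples}

In these examples $m=b=1$, $\theta_0=\tilde\theta_n=0$, and $Y$ is a uniform random sign independent of $Z$, so that $V=V_0=1$.

\begin{example}[An Instrument Outside the RKHS]\label{ex:outside}
Let $Z$ be uniform on $[-1,1]$, take a Gaussian kernel, and put $\rho_\theta=Y+\theta\operatorname{sign}(Z)$ for $|\theta|\le1$. All the assumptions hold, and $F=\operatorname{sign}(Z)$. The proof in BK requires $C^{-1}h'$ to have finite norm (their Lemmas 21, 22 and 29), where $\inner{Cf}{g}=\E[f\tr Vg]$ and $\inner{h'}{g}=\E[g\tr D_0]$. But $Cf=h'$ forces $f=F$ almost surely, which is impossible here because every $f\in\F$ is continuous. Our proof only approximates $F$ in $L_2$ and needs no rate of approximation.
\end{example}

\begin{example}[Separation and Stationarity]
Let $\rho_\theta=Y+\sin\theta$. On $\Theta=[-2,\pi)$, Assumptions~\ref{as:kernel}--\ref{as:V} hold but $\theta_0$ is not well separated, so some approximate minimizers are inconsistent. On $\Theta=[-2,2]$, all eight assumptions hold and $J_n'(\pi/2)=0$. Hence the first-order condition in Theorem~\ref{thm:normal} must be imposed in addition to consistency.
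\end{example}

\begin{example}[A Nonseparable Residual]\label{ex:sep}
One can change $\rho_\theta=Y+\theta d(Z)$ on a finite set of values of $Z$, depending on $\theta$, so that every hypothesis of Theorem~\ref{thm:normal} except separability holds and the conclusion fails. The construction is in Appendix~\ref{app:example} and plays no role in the proofs.
\end{example}

\section{Related Work}\label{sec:related}

\subsection{Efficient Estimation with Many Moments}

The estimator and the theorems are due to BK, and we know of no other proof for this estimator. Their operator approach is close to the analysis of GMM with a continuum of moments \citep{cf,ccfg}. \citet{carrasco} proves efficiency of regularized two-stage least squares in the linear homoskedastic model, where the weights need no prior estimate. \citet{aichen} and \citet{din} treat sieve estimators.

The closest later results are those of \citet{fgel,kmm}, who give normality and efficiency theorems for relatives of VMM based on generalized empirical likelihood. They assume pointwise continuous differentiability of $\rho$, and their functional formulation involves the inverse of the unregularized covariance operator. Unweighted kernel criteria are easier to analyze but are not efficient in general \citep{zhang,lls}. \citet{lls} recover efficiency by a separate Newton step.

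\subsection{Origins of the Techniques}

Reducing an estimator to an equation with a fixed optimal instrument is the strategy of \citet{newey}. Comparing a ridge regression with its population version is standard in learning theory \citep{sz}. Our two tests of the error equation are modeled on Strang's first lemma and the Aubin--Nitsche duality argument for finite elements \citep[Sections 4.1 and 3.2]{ciarlet}. Lemma~\ref{lem:norm} is an explicit Hilbert--Schmidt embedding of the kind known as nuclear dominance \citep{lb,steinwart}. The consistency proof amounts to a comparison with the unweighted criterion of \citet{zhang}, and the proof of Theorem~\ref{thm:eff} is the usual construction of a least favorable submodel. Our contribution is to combine these devices, and in particular to use the duality step in place of operator limits.

\section{Conclusion}

The limit theory of kernel VMM follows from the normal equations of a ridge regression and one variance calculation. The proof uses only finitely many derivatives of the kernels, and only the $L_1$ form of the rate in Assumption~\ref{as:prior}. We have not revisited the results of BK on neural networks or on inference. The duality step relies on the linear structure of $\F$, and we do not know whether it has a counterpart for neural critics.

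\begin{thebibliography}{99}\small

\bibitem[Ai and Chen(2003)]{aichen} C.~Ai and X.~Chen. Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica}, 71:1795--1843, 2003.

\bibitem[Bennett and Kallus(2020)]{bk} A.~Bennett and N.~Kallus. The variational method of moments. arXiv:2012.09422, 2020. Published in \emph{J. R. Stat. Soc. B}, 85, 2023.

\bibitem[Carrasco(2012)]{carrasco} M.~Carrasco. A regularization approach to the many instruments problem. \emph{J. Econometrics}, 170:383--398, 2012.

\bibitem[Carrasco et~al.(2007)]{ccfg} M.~Carrasco, M.~Chernov, J.-P.~Florens, and E.~Ghysels. Efficient estimation of general dynamic models with a continuum of moment conditions. \emph{J. Econometrics}, 140:529--573, 2007.

\bibitem[Carrasco and Florens(2000)]{cf} M.~Carrasco and J.-P.~Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16:797--834, 2000.

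\bibitem[Chamberlain(1987)]{chamberlain} G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics}, 34:305--334, 1987.

\bibitem[Ciarlet(1978)]{ciarlet} P.~G. Ciarlet. \emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.

\bibitem[Donald et~al.(2003)]{din} S.~G. Donald, G.~W. Imbens, and W.~K. Newey. Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics}, 117:55--93, 2003.

\bibitem[Hansen(1982)]{hansen} L.~P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50:1029--1054, 1982.

\bibitem[Katznelson(2004)]{katz} Y.~Katznelson. \emph{An Introduction to Harmonic Analysis}. Cambridge University Press, third edition, 2004.

\bibitem[Kremer et~al.(2022)]{fgel} H.~Kremer, J.-J.~Zhu, K.~Muandet, and B.~Sch\"olkopf. Functional generalized empirical likelihood estimation for conditional moment restrictions. arXiv:2207.04771, 2022.

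\bibitem[Kremer et~al.(2023)]{kmm} H.~Kremer, Y.~Nemmour, B.~Sch\"olkopf, and J.-J.~Zhu. Estimation beyond data reweighting: Kernel method of moments. arXiv:2305.10898, 2023.

\bibitem[Li et~al.(2026)]{lls} Y.~Li, H.~Lu, and X.~Song. Kernel minimum distance estimation and testing with conditional moment restrictions: A unified framework. arXiv:2607.16605, 2026.

\bibitem[Luki\'c and Beder(2001)]{lb} M.~N. Luki\'c and J.~H. Beder. Stochastic processes with sample paths in reproducing kernel Hilbert spaces. \emph{Trans. Amer. Math. Soc.}, 353:3945--3969, 2001.

\bibitem[Newey(1990)]{newey} W.~K. Newey. Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica}, 58:809--837, 1990.

\bibitem[Smale and Zhou(2007)]{sz} S.~Smale and D.-X.~Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.}, 26:153--172, 2007.

\bibitem[Steinwart(2024)]{steinwart} I.~Steinwart. When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898, 2024.

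\bibitem[van~der Vaart(1998)]{vdv} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van~der Vaart and Wellner(1996)]{vw} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Zhang et~al.(2020)]{zhang} R.~Zhang, M.~Imaizumi, B.~Sch\"olkopf, and K.~Muandet. Instrumental variable regression via kernel maximum moment loss. arXiv:2010.07684, 2020.

\end{thebibliography}

\appendix

\section{Definitions and Standard Facts}\label{app:defs}

We write $\alpha=\alpha_n$. The population version of $Q_n$ and its norm are
\[
Q(f,g)=\E[f\tr Vg]+\alpha\inner fg,\qquad \norm f_Q=Q(f,f)^{1/2}.
\]
The kernels are bounded, so for each $n$ this is an equivalent inner product on $\F$. Bounded Lipschitz functions are dense in the space $L_2(Z)$ of square-integrable functions $\Z\to\R^m$. By Assumption~\ref{as:kernel}, so is $\F$.

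We quote two textbook results.

\paragraph{Donsker classes.}
If $\mathcal G$ and $\mathcal G'$ are uniformly bounded Donsker classes, then so are their subsets and the classes of pairwise sums and products. Moreover, $\mathcal G$ is totally bounded in $L_2$, and $\sup_{g\in\mathcal G}|(\E_n-\E)[g]|=O_p(n^{-1/2})$ \citep[Section 2.1, Theorem 2.10.1, Examples 2.10.7 and 2.10.8]{vw}.

\paragraph{Efficiency criterion.}
A \emph{path} is a family $(P_t)_{t\ge0}$ with $P_0=P$ that is differentiable in quadratic mean at $0$, with some score $\ell$. Let $\psi$ be centered and square integrable. Suppose that along every path in $\mathcal M$ the parameter satisfies $\theta_t=\theta_0+t\,\E[\psi\ell]+o(t)$, and that each coordinate of $\psi$ is the score of such a path. Then any estimator equal to $\theta_0+\E_n[\psi]+o_p(n^{-1/2})$ is regular, and every regular estimator has asymptotic covariance at least $\E[\psi\psi\tr]$ \citep[Theorem 25.20 and Lemma 25.23]{vdv}.

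\section{Technical Lemmas}\label{app:lemmas}

The first lemma turns smoothness of the kernels into a weaker norm on $\F$, in which random elements can be bounded one coordinate at a time.

\begin{lemma}\label{lem:norm}
Under Assumptions~\ref{as:kernel} and \ref{as:domain}, there are $u_1,u_2,\ldots\in\F$ with $\sum_k\norm{u_k}^2<\infty$ such that the norm defined by $\norm f_*^2=\sum_k\inner f{u_k}^2$ satisfies
\[
\sup_z|f(z)|\lesssim\norm f_*\lesssim\norm f,
\]
and $\{f\in\F:\norm f_*\le1\}$ is coordinatewise Donsker.
\end{lemma}

\begin{proof}
It suffices to treat one coordinate, with kernel $K$. Take a cube whose interior contains the closure of $\Z$. Let $\chi_1,\chi_2,\dots$ be its real trigonometric system, ordered by frequency and scaled so that $\sup|\chi_k|=1$. Multiplying $K$ by a smooth cutoff and expanding gives $K(z,z')=\sum_{k,l}c_{kl}\chi_k(z)\chi_l(z')$ on $\Z\times\Z$, where $c_{kl}$ decays faster than any power of $k+l$. So the matrix $A=(k^3c_{kl}l^3)$ is bounded on $\ell_2$, and $K(z,z')=\phi(z)\tr A\phi(z')$ for $\phi(z)=(k^{-3}\chi_k(z))_k$. For finite sums it follows that
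\[
\Big\|\sum_ia_iK(z_i,\cdot)\Big\|^2\le\norm A_{\mathrm{op}}\Big\|\sum_ia_i\phi(z_i)\Big\|_{\ell_2}^2 .
\]
Hence some bounded linear map $T:\ell_2\to\F$ sends every $\phi(z)$ to $K(z,\cdot)$. Let $u_k$ be $k^{-1}$ times the image of the $k$th unit vector. Then $\sum_k\norm{u_k}^2<\infty$, and
\[
f(z)=\inner f{T\phi(z)}=\sum_kk^{-2}\inner f{u_k}\chi_k(z).
\]
The two inequalities follow. If $\norm f_*\le1$, truncating this series after $N$ terms changes $\sqrt n(\E_n-\E)[f]$ by at most $\sum_{k>N}k^{-2}|\sqrt n(\E_n-\E)[\chi_k]|$. This bound does not depend on $f$ and has mean at most $1/N$ for every $n$. The Donsker property therefore follows from the central limit theorem in $\R^N$.
\end{proof}

The next two lemmas collect routine bounds.

\begin{lemma}\label{lem:unif}
Under Assumptions~\ref{as:kernel}--\ref{as:D}, there are $\varepsilon_n=O_p(n^{-1/2})$ and $\eta_n=O_p(n^{-p})$ such that, for all $f,g\in\F$,
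\begin{align}
\sup_{\theta\in\Theta}|(\E_n-\E)[f\tr\rho_\theta]|&\le\varepsilon_n\norm f_*,\label{eq:u1}\\
\sup_{\theta\in\Theta_0}|(\E_n-\E)[f\tr D_\theta]|&\le\varepsilon_n\norm f_*,\label{eq:u2}\\
|(Q_n-Q)(f,g)|&\le\eta_n\norm f_*\norm g_*.\label{eq:u3}
\end{align}
The bound \eqref{eq:u1} needs only Assumptions~\ref{as:kernel}--\ref{as:rho}.
\end{lemma}

\begin{proof}
By homogeneity, let $\norm f_*,\norm g_*\le1$. As $f$, $g$ and $\theta$ vary, the functions $f\tr\rho_\theta$, $f\tr D_\theta^j$ and $f\tr\rho_\theta\rho_\theta\tr g$ range over sums of products of bounded Donsker classes. Their sample averages are thus uniformly within $O_p(n^{-1/2})$ of their means. For \eqref{eq:u3}, note also that replacing $\theta=\tilde\theta_n$ by $\tilde\theta$ changes $\E[f\tr\rho_\theta\rho_\theta\tr g]$ by at most a constant times $\norm{\rho_{\tilde\theta_n}-\rho_{\tilde\theta}}_1=O_p(n^{-p})$.
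\end{proof}

\begin{lemma}\label{lem:mvt}
Let Assumptions~\ref{as:kernel}--\ref{as:D} hold. If $\theta,\theta'\in\Theta_0$ are within distance $r$ of $\theta_0$, then
\begin{equation}\label{eq:taylor}
\norm{\rho_\theta-\rho_{\theta'}}_\infty\lesssim|\theta-\theta'|,\qquad
\norm{\rho_\theta-\rho_{\theta'}-D_0(\theta-\theta')}_2\lesssim r^{1/2}|\theta-\theta'|.
\end{equation}
Almost surely, for all $\theta\in\Theta_0$ and $f\in\F$,
\begin{equation}\label{eq:incr}
|(\E_n-\E)[f\tr(\rho_\theta-\rho_0)]|\le\varepsilon_n\norm f_*|\theta-\theta_0|.
\end{equation}
\end{lemma}

\begin{proof}
The map $\theta\mapsto\rho_\theta$ is continuously differentiable into $L_1$. So $\rho_\theta-\rho_{\theta'}=\bar D(\theta-\theta')$ almost surely, where $\bar D=\int_0^1D_{\theta'+s(\theta-\theta')}\,ds$ is a Riemann integral in $L_1$. A subsequence of the Riemann sums converges almost surely, so $\norm{\bar D}_\infty\lesssim1$. Hence $\norm{\bar D-D_0}_2^2\lesssim\norm{\bar D-D_0}_1\lesssim r$, which proves \eqref{eq:taylor}.

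Applying \eqref{eq:u2} to these Riemann sums proves \eqref{eq:incr} almost surely for each fixed $\theta$, and so for all $\theta$ in the countable set $S$. By \eqref{eq:taylor}, almost surely each $\rho(X_i;\cdot)$ is Lipschitz on $S$, and hence on $\Theta_0$ by separability. So \eqref{eq:incr} extends to $\Theta_0$ by continuity.
\end{proof}

The last lemma is the main step.

\begin{lemma}\label{lem:main}
In the setting of Theorem~\ref{thm:normal}, put $\delta=\hat\theta_n-\theta_0$ and fix $j$. Let $\hat f=\hat f_{j,\hat\theta_n}$, and let $f^*$ be the $j$th column of $F$. Then
\[
\norm{\hat f-f^*}_2=o_p(1),\qquad
\norm{\hat f}_*=O_p(\alpha^{-1/2}),\qquad
\E_n[(\hat f-f^*)\tr\rho_0]=o_p(n^{-1/2}+|\delta|).
\]
\end{lemma}

\begin{proof}
We work on the event $\hat\theta_n\in\Theta_0$, whose probability tends to one. By Assumption~\ref{as:V} and Lemma~\ref{lem:norm},
\begin{equation}\label{eq:norms}
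\norm g_2\lesssim\norm g_Q,\qquad
\norm g_\infty\lesssim\norm g_*\lesssim\norm g\le\alpha^{-1/2}\norm g_Q .
\end{equation}

\emph{Step 1: the population instrument.}
Let $\bar f$ minimize $\E[(f-f^*)\tr V(f-f^*)]+\alpha\norm f^2$ over $f\in\F$. The minimum tends to zero, because $\F$ is dense in $L_2(Z)$ and $\alpha\to0$. Hence $\norm{\bar f-f^*}_2\to0$ and $\norm{\bar f}_Q=O(1)$. Since $\bar f$ is nonrandom, $\E_n[(\bar f-f^*)\tr\rho_0]$ has mean zero by \eqref{eq:cmr}, and variance $o(1/n)$. Put $e=\hat f-\bar f$. By \eqref{eq:norms}, it remains to show that
\[
\norm e_Q=o_p(1)\qquad\text{and}\qquad\E_n[e\tr\rho_0]=o_p(n^{-1/2}+|\delta|).
\]

\emph{Step 2: the error equation.}
The normal equations for $\bar f$ are $Q(\bar f,g)=\E[g\tr Vf^*]=\E[g\tr D_0^j]$. Subtracting them from those for $\hat f$ in \eqref{eq:foc} gives, for every $g\in\F$,
\[
Q(e,g)=(Q-Q_n)(\hat f,g)+(\E_n-\E)[g\tr D^j_{\hat\theta_n}]+\E[g\tr R],
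\qquad R=D^j_{\hat\theta_n}-D^j_0 .
\]
Here $\norm R_2^2\lesssim\norm R_1\lesssim|\delta|$ by Assumption~\ref{as:D}, and $\norm{\hat f}_*\lesssim\alpha^{-1/2}(1+\norm e_Q)$ by Step 1. So \eqref{eq:u2} and \eqref{eq:u3} yield
\begin{equation}\label{eq:key}
|Q(e,g)|\le\kappa_n\,\alpha^{1/2}\,(1+\norm e_Q)\,\norm g_*+|\E[g\tr R]|,
\end{equation}
where $\kappa_n=O_p(n^{-p}/\alpha)=o_p(1)$. As $\kappa_n$ does not depend on $g$, we may substitute random test functions.

\emph{Step 3: test against the error.}
Taking $g=e$ in \eqref{eq:key} and using \eqref{eq:norms} gives
\[
\norm e_Q\lesssim\kappa_n(1+\norm e_Q)+|\delta|^{1/2}.
\]
Since $\kappa_n$ and $\delta$ are $o_p(1)$, so is $\norm e_Q$.

\emph{Step 4: test against the noise.}
Define $w\in\F$ by $Q(w,g)=\E_n[g\tr\rho_0]$ for all $g$. With $u_k$ from Lemma~\ref{lem:norm}, define the nonrandom $v_k\in\F$ by $Q(v_k,g)=\inner{u_k}g$ for all $g$. Taking $g=v_k$ shows that $\norm{v_k}_Q\le\alpha^{-1/2}\norm{u_k}$. Now
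\[
\inner w{u_k}=Q(w,v_k)=\E_n[v_k\tr\rho_0]
\]
is an average of independent centered terms. Its second moment is $\lesssim\norm{v_k}_2^2/n\lesssim\norm{u_k}^2/(n\alpha)$. Summing over $k$ gives $\norm w_*=O_p((n\alpha)^{-1/2})$. Finally, take $g=w$ in \eqref{eq:key}. By Step 3, the bound $|\E[w\tr R]|\le\norm w_\infty\norm R_1$, and $n\alpha\to\infty$,
\[
|\E_n[e\tr\rho_0]|=|Q(e,w)|\lesssim\big(o_p(\alpha^{1/2})+|\delta|\big)\norm w_*=o_p(n^{-1/2}+|\delta|).\qedhere
\]
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By \eqref{eq:J}, \eqref{eq:u1} and $Q_n(f,f)\ge\alpha\norm f^2$,
\begin{equation}\label{eq:upper}
0\le J_n(\theta)\lesssim(\norm{q_\theta}_2+\varepsilon_n)^2/\alpha .
\end{equation}
Since $q_{\theta_0}=0$, we get $J_n(\hat\theta_n)\le J_n(\theta_0)+o_p(1)=o_p(1)$. For each fixed $f\in\F$ the sequence $Q_n(f,f)$ is bounded, so \eqref{eq:J} and \eqref{eq:u1} also give
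\[
|\E[f\tr q_{\hat\theta_n}]|\le\big(Q_n(f,f)J_n(\hat\theta_n)\big)^{1/2}+\varepsilon_n\norm f_*=o_p(1).
\]
The class $\{\rho_\theta\}$ is totally bounded in $L_2$, and therefore so is $\{q_\theta\}$. Given $\gamma>0$, density provides $f_1,\dots,f_N\in\F$ such that every $q_\theta$ is within $\gamma$ of one of them in $L_2$. Then
\[
\norm{q_{\hat\theta_n}}_2^2\le\max_{i\le N}|\E[f_i\tr q_{\hat\theta_n}]|+\gamma\sup_\theta\norm{q_\theta}_2 .
\]
As $\gamma$ is arbitrary, $\norm{q_{\hat\theta_n}}_2=o_p(1)$. If $\theta_0$ is well separated, consistency follows. If it is not, choose $\theta_n$ bounded away from $\theta_0$ with $\norm{q_{\theta_n}}_2\le1/n$. By \eqref{eq:upper}, this is an inconsistent approximate minimizer. Lastly, $\theta\mapsto\norm{q_\theta}_2$ is continuous and vanishes only at $\theta_0$, so compactness implies separation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
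In the notation of Lemma~\ref{lem:main},
\[
\tfrac12J_n'(\hat\theta_n)_j=\E_n[\hat f\tr\rho_0]+\E[\hat f\tr(\rho_{\hat\theta_n}-\rho_0)]+(\E_n-\E)[\hat f\tr(\rho_{\hat\theta_n}-\rho_0)].
\]
We apply that lemma to each term. The first is $\E_n[F\tr\rho_0]_j+o_p(n^{-1/2}+|\delta|)$. The second is $(\Omega\delta)_j+o_p(|\delta|)$, by \eqref{eq:taylor}. The third is $O_p((n\alpha)^{-1/2})|\delta|=o_p(|\delta|)$, by \eqref{eq:incr}. Hence
\[
\Omega\delta=-\E_n[F\tr\rho_0]+o_p(n^{-1/2}+|\delta|).
\]
The vector $F\tr\rho_0$ is centered with covariance $\Delta$, and $\Omega$ is invertible. So $\delta=O_p(n^{-1/2})$, which gives \eqref{eq:linear}. The central limit theorem completes the proof.
\end{proof}

\paragraph{The operator form of $\Delta$.}
Identify $\F$ with its dual, and define $\inner{Cf}g=\E[f\tr Vg]$, $\inner{C_0f}g=\E[f\tr V_0g]$ and $\inner{h_j'}g=\E[g\tr D_0^j]$. BK write
\[
\Delta_{ij}=\inner{(C^{-1/2}C_0C^{-1/2})C^{-1/2}h_i'}{C^{-1/2}h_j'},
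\]
where inverses act on $(\ker C)^\perp$ and the operator in parentheses is extended by continuity. To compare this with our formula, give $L_2(Z)$ the inner product $\E[f\tr Vg]$. By density, $f\mapsto C^{1/2}f$ extends to an isometry $U$ of $L_2(Z)$ onto $(\ker C)^\perp$. For the $j$th column $F_j$ of $F$ and any $g\in\F$, we have $\inner{UF_j}{C^{1/2}g}=\E[F_j\tr Vg]=\inner{h'_j}g$. Thus $C^{-1/2}h_j'=UF_j$. Also $\inner{(C^{-1/2}C_0C^{-1/2})Uf}{Ug}=\E[f\tr V_0g]$ on $\F$, and hence on $L_2(Z)$. So the displayed expression equals $\E[F_i\tr V_0F_j]$.

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Now $V=V_0$, so $\Omega=\Delta=\Omega_0$ and $\E[\psi\psi\tr]=\Omega_0^{-1}$. We check the two hypotheses of the efficiency criterion, using versions of $F$ and $q_\theta$ that are bounded everywhere.

First, let $P_t$ be any path, with score $\ell$ and expectation $\E^t$, and let $\theta_t$ solve \eqref{eq:cmr} under $P_t$. By Cauchy--Schwarz, $(P_t-P)/t\to\ell P$ in total variation. Hence $\norm{q_{\theta_t}}_2^2=(\E-\E^t)[q_{\theta_t}\tr\rho_{\theta_t}]\to0$, and $\theta_t\to\theta_0$ by separation. Then \eqref{eq:taylor} gives
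\[
0=\E^t[F\tr\rho_{\theta_t}]=\Omega(\theta_t-\theta_0)+t\,\E[F\tr\rho_0\,\ell]+o(t+|\theta_t-\theta_0|).
\]
Therefore $\theta_t=\theta_0+t\,\E[\psi\ell]+o(t)$.

Second, given $\beta\in\R^b$, put $\theta_t=\theta_0+t\beta$ and
\[
dP_t=(1+a_t\tr\rho_0)\,dP,\qquad a_t=-\E[\rho_{\theta_t}\rho_0\tr\mid Z]^{-1}q_{\theta_t}.
\]
By \eqref{eq:taylor} and Assumption~\ref{as:V}, the inverse exists for small $t$, $\norm{a_t}_\infty=O(t)$, and $a_t/t\to-F\beta$ in $L_2$. So $P_t$ is a path with score $-\beta\tr F\tr\rho_0=\beta\tr\Omega\psi$. It leaves the law of $Z$ unchanged, and
\[
\E^t[\rho_{\theta_t}\mid Z]=q_{\theta_t}+\E[\rho_{\theta_t}\rho_0\tr\mid Z]\,a_t=0 .
\]
Any other solution $\theta_t'$ under $P_t$ tends to $\theta_0$ by the first part. By \eqref{eq:taylor} it satisfies
\[
0=\E^t[F\tr(\rho_{\theta_t'}-\rho_{\theta_t})]=\Omega(\theta_t'-\theta_t)+o(|\theta_t'-\theta_t|),
\]
so it equals $\theta_t$ for small $t$. Thus the path lies in $\mathcal M$. Taking for $\beta$ the columns of $\Omega^{-1}$ shows that each coordinate of $\psi$ is a score.
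\end{proof}

\section{Details of Example~\ref{ex:sep}}\label{app:example}

\paragraph{An unbounded sequence of instruments.}
Let $Z$ be uniform on the unit circle, parametrized by angle, and let $K(z,z')=\sum_{j\in\mathbb Z}2^{-|j|}\cos j(z-z')$. Choose a continuous $d$ with $|d|\le1$ whose Fourier partial sums $S_rd(0)$ are unbounded above \citep[Chapter II, Section 2]{katz}. Start from $\rho_\theta^\circ=Y+\theta d(Z)$ on $\Theta=[-1,1]$. The instrument $\hat f$ does not depend on $\theta$. Put
\[
\Omega_n=\E_n[\hat fd]=Q_n(\hat f,\hat f),\qquad\theta_n^\circ=-\E_n[\hat fY]/\Omega_n .
\]
Then $\theta_n^\circ$ is the unconstrained minimizer of the objective, and $\Omega_n\le1$ because $\Omega_n^2\le\E_n[\hat f^2]\le\Omega_n$.

At penalty $2^{-r}$, the population instrument $\bar f$ multiplies the $j$th Fourier coefficient of $d$ by $(1+2^{|j|-r})^{-1}$, so $|\bar f-S_rd|\le6$. Hence there are penalties $\lambda_k\downarrow0$ at which $\bar f(0)>k^2$. For a fixed penalty, Step 3 of Lemma~\ref{lem:main} shows that $\hat f\to\bar f$ uniformly, in probability. Consequently $\Omega_n$ has a positive limit and $\theta_n^\circ\to0$ in probability.

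Choose increasing $n_k\ge(k/\lambda_k)^2$ such that $r_k=\sqrt{n_k}/k^2$ is an integer. Let $A_k$ be the arc centered at $0$ with probability $2r_k/n_k$. If $n_k$ is large enough, then at sample size $n_k$ and penalty $\lambda_k$ the following event $E_k$ has probability at least $1-1/k$: we have $\hat f\ge k^2$ on $A_k$, the arc contains at least $r_k$ sample points, and
\[
|\theta_{n_k}^\circ|+\frac{r_k\norm{\hat f}_\infty}{n_k\Omega_{n_k}}\le\lambda_k .
\]
Set $\alpha_n=\lambda_k$ for $n_k\le n<n_{k+1}$. Then $\alpha_n\to0$ and $\sqrt n\alpha_n\to\infty$, so by Theorems~\ref{thm:cons} and \ref{thm:normal} the limit law of $\sqrt n\theta_n^\circ$ is $N(0,\Omega^{-1})$.

\paragraph{The modification.}
Let $\mathcal N$ consist of all sets $N$ such that, for some $k$, $N\subset A_k$ and $N$ has at most $r_k$ points. These are null sets, and almost surely
\[
\sup_{N\in\mathcal N}\sqrt n\,\E_n[1_N]\le\sum_k\min\big\{r_k/\sqrt n,\ \sqrt n\,\E_n[1_{A_k}]\big\}.
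\]
The mean of the $k$th term tends to zero and is at most $(r_kP(A_k))^{1/2}=\sqrt2/k^2$. So the supremum is $o_p(1)$, and $\mathcal N$ is Donsker.

Assign to each $\theta$ a set $N_\theta\in\mathcal N$, with $N_0=\emptyset$, so that every member of $\mathcal N$ occurs for a dense set of $\theta$. For instance, code the members of $\mathcal N$ by binary sequences, and read the code from the ternary digits of $|\theta|$ after the last digit $2$, using $\emptyset$ when there is no such code. Then $\rho_\theta=\rho_\theta^\circ+1_{N_\theta}(Z)$ satisfies Assumptions~\ref{as:kernel}--\ref{as:rank} with $D_\theta=d$ and $p=1/2$. The instrument $\hat f$ is unchanged, and
\[
\tfrac12J_n'(\theta)=\Omega_n(\theta-\theta_n^\circ)+\E_n[\hat f\,1_{N_\theta}].
\]

If $n=n_k$ and $E_k$ occurs, let $N$ consist of $r_k$ sample points in $A_k$. Otherwise let $N=\emptyset$. With probability tending to one we can pick $\hat\theta_n$ with $N_{\hat\theta_n}=N$ within $1/n$ of $\theta_n^\circ-\E_n[\hat f\,1_N]/\Omega_n$. Then $|J_n'(\hat\theta_n)|\le2/n$ and $\hat\theta_n=O_p(\alpha_n)$. So $\hat\theta_n$ is consistent, and it is an approximate minimizer by \eqref{eq:upper}, which does not use separability. However, for $n=n_k$ we have $\E_n[\hat f\,1_N]\ge k^2r_k/n=n^{-1/2}$ on $E_k$, and hence
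\[
\sqrt n\,\hat\theta_n\le\sqrt n\,\theta_n^\circ-1+n^{-1/2}.
\]
Therefore $\sqrt n\,\hat\theta_n$ does not converge in distribution to $N(0,\Omega^{-1})$.

\end{document}
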